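\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\tvt}{\mathbf{t}}
\newcommand{\tvf}{\mathbf{f}}
\newcommand{\tvu}{\mathbf{u}}
\newcommand{\adm}{\mathit{adm}}
\newcommand{\com}{\mathit{com}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\model}{\mathit{mod}}
\newcommand{\ADF}{\mathrm{ADF}}
\newcommand{\BADF}{\mathrm{BADF}}
\newcommand{\SETAF}{\mathrm{SETAF}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cost}[3]{h^{#1}_{#2\to #3}}
\newcommand{\Ex}{\mathbb{E}}

\title{The Cost of Eliminating Support and Dependent Links\\ from ADFs under 3-valued Semantics}
\author{Claude}
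\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frameworks with collective attacks (SETAFs), bipolar abstract dialectical frameworks and general abstract dialectical frameworks (ADFs) form a hierarchy of expressiveness, which collapses if auxiliary arguments may be added and then projected away. We determine the order of the number of auxiliary arguments that this takes in the worst case, with no restriction on the size of acceptance conditions. For frameworks with $n$ arguments, each of the two steps of the hierarchy costs $\Theta(\log n)$ auxiliary arguments under two-valued models, but $\Theta(n)$ under admissible, complete and preferred semantics. When the target is a SETAF, the cost is exactly $\lceil\log_2(n+1)\rceil$ for two-valued models and exactly $n$ for complete semantics. For preferred semantics we trace the gap to undecided arguments: if at most $k\le n/2$ of them occur in each preferred interpretation, the cost of simulating ADFs by SETAFs is $\frac k2\log_2\frac nk$ up to an additive $O(k+\log n)$, for every $k\ge1$.
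\end{abstract}

\section{Introduction}

In the argumentation frameworks (AFs) of Dung~\cite{Dung95}, the only relation between arguments is attack. Many generalisations add further relations, and for each of them one would like to know how much has been gained. We study this question for three formalisms of increasing generality.

The first are the SETAFs of Nielsen and Parsons~\cite{NP06}, in which a set of arguments may attack jointly. The most general are abstract dialectical frameworks (ADFs)~\cite{BW10,BESWW13}, in which every argument has an arbitrary Boolean acceptance condition. Between them lie the bipolar ADFs (BADFs), in which every link is attacking or supporting. Thus BADFs add support to collective attack, and ADFs add dependent links, which neither attack nor support.

Such formalisms are usually compared by their signatures~\cite{DDLW15}, that is, by the sets of outcomes that they can produce. Dvo\v{r}\'ak, Keshavarzi Zafarghandi and Woltran~\cite{DKW20} characterised several 3-valued signatures of SETAFs. They also showed that ADFs with only attacking links exceed SETAFs solely through unsatisfiable acceptance conditions. This difference disappears as soon as one auxiliary argument is allowed. The same could conceivably happen higher up, since a strict inclusion between signatures only says that \emph{some} auxiliary argument is needed. We therefore ask how many are needed to eliminate support, and how many to eliminate dependent links. The answer separates the two-valued from the 3-valued semantics by an exponential gap, as Table~\ref{tab} shows.

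\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
 & BADF or ADF to SETAF & ADF to BADF\\ \hline
two-valued models & $\lceil\log(n+1)\rceil$ & $\Theta(\log n)$\\
preferred & between $0.194n-1$ and $0.585n+O(\log n)$ & $\Theta(n)$\\
admissible & between $n-O(\log n)$ and $n$ & $\Theta(n)$\\
complete & $n$ & $\Theta(n)$
\end{tabular}
\caption{Worst-case number of auxiliary arguments for frameworks with at most $n$ arguments. Logarithms are binary.}
\label{tab}
\end{table}

The closest earlier work is that of Strass~\cite{Strass15}. He established an expressiveness hierarchy for two-valued semantics and showed that linearly many new atoms collapse it. Linsbichler, P\"uhrer and Strass~\cite{LPS16} compared AFs, SETAFs, BADFs and ADFs under 3-valued semantics, and P\"uhrer~\cite{Puhrer20} studied the 3-valued signatures of ADFs. These two comparisons keep the set of arguments fixed. Constructions that add arguments are known for translating ADFs or SETAFs into AFs~\cite{BDW11,FB19} and for realising arbitrary sets of labellings~\cite{Dyrkolbotn14}. In the related setting of Boolean networks, doubling the variables makes a network locally monotone, which corresponds to bipolarity~\cite{PPS18}. These constructions give upper bounds. To our knowledge, no lower bound that grows with $n$ was known for any entry of Table~\ref{tab}. Our proofs use tools from coding theory and extremal combinatorics, which we credit where they appear.

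The contributions are the following.
\begin{itemize}
\item We determine the cost of eliminating support: exactly for two-valued models and complete semantics, up to $O(\log n)$ for admissible semantics, and up to a constant factor for preferred semantics. In particular, doubling the arguments is optimal for complete semantics but not for preferred semantics.
\item We show how the cost under preferred semantics depends on the maximal number $k$ of arguments that a preferred interpretation leaves undecided. For $1\le k\le n/2$, simulation by SETAFs costs $\Theta(k\log\frac nk)$, both for BADFs and for ADFs. For ADFs it costs $\frac k2\log\frac nk$ up to an additive $O(k+\log n)$.
\item We show that eliminating dependent links costs $\Theta(n)$ under admissible, complete and preferred semantics, and $\Theta(\log n)$ under two-valued models. For the linear bound, one ADF defeats all choices of link polarities at once.
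\end{itemize}
We count arguments only. The frameworks in our upper bounds may have exponentially many attacks, and the lower bounds hold however large the acceptance conditions are. The longer proofs are given in full in the appendix.

\section{Background}

Let $A$ be a finite non-empty set of arguments. An \emph{interpretation} over $A$ is a map $v\colon A\to\{\tvt,\tvf,\tvu\}$. We write $v^\tvt,v^\tvf,v^\tvu$ for its true, false and undecided arguments. A \emph{literal} is a pair $(a,c)$ with $c\in\{\tvt,\tvf\}$, and we identify $v$ with the set of literals $(a,v(a))$ with $v(a)\ne\tvu$. The information ordering is then set inclusion, and we say that $w$ \emph{extends} $v$ if $v\subseteq w$. A \emph{point} is a two-valued interpretation. Two interpretations are \emph{compatible} if some point extends both. Otherwise they \emph{conflict}.

\begin{definition}
An \emph{ADF} $D$ over $A$ assigns to each $a\in A$ a propositional formula $\varphi_a$ over $A$. The interpretation $\Gamma_D(v)$ contains $(a,c)$ iff $\varphi_a$ has value $c$ at every point that extends $v$. An interpretation $v$ is
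\begin{itemize}
\item \emph{admissible} if $v\subseteq\Gamma_D(v)$;
\item \emph{complete} if $v=\Gamma_D(v)$;
\item \emph{preferred} if it is $\subseteq$-maximal admissible;
\item a \emph{(two-valued) model} if it is a complete point.
\end{itemize}
The corresponding sets are $\adm(D)$, $\com(D)$, $\prf(D)$ and $\model(D)$.
\end{definition}

The operator $\Gamma_D$ is monotone. Hence $\model(D)\subseteq\prf(D)\subseteq\com(D)\subseteq\adm(D)$, and the union of two compatible admissible interpretations is admissible. In particular, distinct preferred interpretations conflict.

\begin{definition}
The link from $b$ to $a$ is \emph{supporting} if $\varphi_a$ is non-decreasing in $b$, and \emph{attacking} if it is non-increasing in $b$. An ADF is \emph{bipolar} (a BADF) if each link is supporting or attacking. A \emph{SETAF} $F$ over $A$ is a set of attacks $(B,a)$ with $\emptyset\ne B\subseteq A$ and $a\in A$. We identify it with the BADF given by $\varphi_a=\bigwedge_{(B,a)\in F}\bigvee_{b\in B}\neg b$.
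\end{definition}

Thus $\Gamma_F(v)(a)=\tvf$ iff $B\subseteq v^\tvt$ for some attack $(B,a)$, and $\Gamma_F(v)(a)=\tvt$ iff $B\cap v^\tvf\ne\emptyset$ for all attacks $(B,a)$. The resulting semantics are the labelling semantics of SETAFs, with stable labellings corresponding to models \cite[Proposition~1 and Theorem~2]{DKW20}.

\begin{definition}
A set $V$ of interpretations is \emph{two-sided} if $x^\tvt\cap y^\tvf\ne\emptyset$ for all distinct $x,y\in V$. We write $\chi(V)$ for the least number of two-sided sets into which $V$ can be partitioned.
\end{definition}

Two-sided sets are the set-pair systems of Bollob\'as~\cite{Bollobas65}, while pairwise conflicting sets are the weakly cross-intersecting systems of Tuza~\cite{Tuza87}. The two notions describe the preferred semantics of SETAFs and of ADFs, respectively.

\begin{proposition}[{\cite[Propositions 3 and 4]{DKW20}}]\label{prop:dkw}
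Let $V$ be a two-sided set of interpretations over $A$, each of which has a true argument. If $V\ne\emptyset$, then $V=\prf(F)$ for some SETAF $F$ over $A$. If $V$ consists of points, then $V=\model(F)$ for some SETAF $F$ over $A$.
\end{proposition}

\begin{proposition}[\cite{Puhrer20}]\label{prop:puhrer}
Every non-empty set $V$ of pairwise conflicting interpretations over $A$ equals $\prf(D)$ for some ADF $D$ over $A$.
\end{proposition}
\begin{proof}
At a point $p$, let $\varphi_a$ have value $p(a)$ if $p$ extends a member of $V$ that decides $a$, and the opposite value otherwise. All members of $V$ are admissible. Let $w\ne\emptyset$ be admissible and let $p\supseteq w$ be a point. Then $p$ extends a unique $x\in V$, and $x$ decides every argument that $w$ decides. So $w\subseteq x$.
\end{proof}

\section{Simulating ADFs with Auxiliary Arguments}

\begin{definition}
Let $D$ be an ADF over $A$, and $E$ an ADF over $A\cup X$ with $X\cap A=\emptyset$. Then $E$ \emph{$\sigma$-simulates} $D$ if $\{w|_A\mid w\in\sigma(E)\}=\sigma(D)$. The members of $X$ are the \emph{auxiliary arguments}.

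For classes $\cC,\cC'$ of ADFs, $\cost\sigma\cC{\cC'}(n)$ is the least $h$ such that every $D\in\cC$ with at most $n$ arguments is $\sigma$-simulated by some $E\in\cC'$ with at most $h$ auxiliary arguments. We write $\cost\sigma\cC{\cC'}(n,k)$ if only those $D$ are considered whose preferred interpretations each have at most $k$ undecided arguments.
\end{definition}

No correspondence between the links of $D$ and $E$ is required, and $E$ may depend on $\sigma$. This makes lower bounds stronger. Our main result is the following; its proof is completed in Section~\ref{sec:bipolar}.

\begin{theorem}\label{thm:main}
Let $(\cC,\cC')$ be one of $(\BADF,\SETAF)$, $(\ADF,\BADF)$ and $(\ADF,\SETAF)$. Then $\cost\model\cC{\cC'}(n)=\Theta(\log n)$, and $\cost\sigma\cC{\cC'}(n)=\Theta(n)$ for $\sigma\in\{\adm,\com,\prf\}$.
\end{theorem}

The linear upper bound follows from the familiar device of giving every argument a complementary copy (cf.~\cite{BDW11,Strass15,PPS18}). Some care is needed to preserve the 3-valued operator and to avoid empty attacks.

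\begin{proposition}\label{prop:double}
For $\sigma\in\{\adm,\com,\prf\}$ we have $\cost\sigma\ADF\SETAF(n)\le n$.
\end{proposition}
\begin{proof}
Let $D$ be an ADF over $A$. For each $a\in A$ add an argument $\bar a$ and the attack $(\{a\},\bar a)$. For each interpretation $y\ne\emptyset$ over $A$ with $\Gamma_D(y)(a)=\tvf$, add the attack $(y^\tvt\cup\{\bar b\mid b\in y^\tvf\},a)$. Call the result $F$.

Extend an interpretation $v$ over $A$ to $\hat v$ by $\hat v(\bar a)=\neg v(a)$, where $\neg\tvu=\tvu$. For $a\in A$ we have $\Gamma_F(\hat v)(a)=\tvf$ iff $v\ne\emptyset$ and $\Gamma_D(v)(a)=\tvf$. Moreover, $\Gamma_F(\hat v)(a)=\tvt$ iff $v$ conflicts with every $y\ne\emptyset$ with $\Gamma_D(y)(a)=\tvf$. This holds iff no point extending $v$ falsifies $\varphi_a$, that is, iff $\Gamma_D(v)(a)=\tvt$.

Hence $v\in\adm(D)$ implies $\hat v\in\adm(F)$. Conversely, let $w\in\adm(F)$ and $v=w|_A$. Then $w\subseteq\hat v$, and so $v\subseteq\Gamma_F(\hat v)|_A\subseteq\Gamma_D(v)$. This proves the claim for $\adm$. It also shows that $\prf(F)=\{\hat v\mid v\in\prf(D)\}$.

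For $\com$, delete the attack $(\{a\},\bar a)$ whenever $\varphi_a$ is unsatisfiable. Such an $a$ is attacked by $\{\bar a\}$. Every complete interpretation of the new SETAF therefore has the form $\hat v$, where $v$ is false on all these $a$. Every complete interpretation of $D$ is false on them too. For such $v$, the new operator applied to $\hat v$ agrees with $\hat v$ on the auxiliary arguments and with $\Gamma_D(v)$ on $A$.
\end{proof}

The next observation lets us treat the three 3-valued semantics together in lower bounds.

\begin{lemma}\label{lem:lift}
Let $E$ $\sigma$-simulate $D$ for some $\sigma\in\{\adm,\com,\prf\}$, and let $x\in\prf(D)$. Then some $w\in\adm(E)$ has $w|_A=x$, and no $w\in\adm(E)$ has $w|_A\supsetneq x$.
\end{lemma}
\begin{proof}
The first part holds since $x\in\sigma(D)$ and $\sigma(E)\subseteq\adm(E)$. For the second, extend $w$ to a preferred interpretation of $E$. Its restriction to $A$ lies in $\sigma(D)\subseteq\adm(D)$, so it cannot properly extend $x$.
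\end{proof}

For SETAFs under preferred semantics, the cost is $\log\chi(\prf(D))$ up to a logarithmic error.

\begin{lemma}\label{lem:colour}
Let $V\ne\emptyset$ be a set of pairwise conflicting interpretations over $A$, where $|A|\le n$.
\begin{enumerate}
\item If $F$ is a SETAF over $A\cup X$ and each $x\in V$ is the restriction of some $\hat x\in\adm(F)$, then $2^{|X|}\ge\chi(V)$.
\item There is a SETAF $F$ with $\lceil\log((n+1)\chi(V))\rceil+2$ auxiliary arguments such that $\{w|_A\mid w\in\prf(F)\}=V$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Group the $x\in V$ by the set $\hat x^\tvt\cap X$. Let $x\ne y$ be in the same group. They conflict, say $a\in y^\tvt\cap x^\tvf$. There is an attack $(B,a)$ with $B\subseteq\hat x^\tvt$, and $B$ meets $\hat y^\tvf$ because $a$ is true in $\hat y$. An argument in $\hat x^\tvt\cap\hat y^\tvf$ is not in $X$, so $x^\tvt\cap y^\tvf\ne\emptyset$ as well. Each group is thus two-sided.

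(2) Let $h$ be the stated number. As $\chi(V)\le|V|\le2^n$, we have $h+1\le4(n+1)$, and hence $\binom h{\lceil h/2\rceil}\ge2^h/(h+1)\ge\chi(V)$. Partition $V$ into $\chi(V)$ two-sided sets and assign to them distinct $\lceil h/2\rceil$-subsets of the $h$ auxiliary arguments. Extend each $x\in V$ by making the assigned subset true and the other auxiliary arguments false. The resulting set is two-sided, and Proposition~\ref{prop:dkw} applies.
\end{proof}

\section{The Cost of Eliminating Support}

In this section the target is the class of SETAFs, and $\cC$ is either $\BADF$ or $\ADF$. All upper bounds are proved for ADFs and all lower bounds for BADFs. We start with two-valued models, where a binary counter is optimal. The encoding is Berger's code~\cite{Berger61}.

\begin{proposition}\label{prop:mod}
$\cost\model\cC\SETAF(n)=\lceil\log(n+1)\rceil$.
\end{proposition}
\begin{proof}
Let $D$ have $n$ arguments. Extend each model $x$ by the binary representation of $|x^\tvf|$ on $\lceil\log(n+1)\rceil$ auxiliary arguments, reading $1$ as $\tvt$. Every extended model has a true argument. If $x\ne y$ are models with $x^\tvt\cap y^\tvf=\emptyset$, then $|x^\tvf|>|y^\tvf|$, so some bit is set for $x$ and not for $y$. The extended models thus form a two-sided set, and Proposition~\ref{prop:dkw} applies.

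For the lower bound let $\varphi_a=a$ for all $a$. Every point is a model. Take $n+1$ points whose sets of true arguments form a chain. No two of them lie in a common two-sided set, so Lemma~\ref{lem:colour}(1) gives the claim.
\end{proof}

Under complete semantics, Proposition~\ref{prop:double} cannot be improved at all. Under admissible semantics it can be improved by at most $O(\log n)$.

\begin{proposition}\label{prop:comadm}
$\cost\com\cC\SETAF(n)=n$ and $\cost\adm\cC\SETAF(n)\ge n-\frac32\log n-O(1)$.
\end{proposition}
\begin{proof}
If $\varphi_a=a$ for all $a$, then all $2^n$ interpretations without true arguments are complete. A complete interpretation of a SETAF is determined by its true arguments. A simulating SETAF therefore needs $2^n$ different sets of auxiliary arguments.

For $\adm$, let $A=\{1,\dots,n\}$ and $r=\lceil n/2\rceil$. As in~\cite{GS80}, let $\mathcal Y$ be a largest family of $r$-subsets of $A$ that have the same sum modulo $n$. Then $|\mathcal Y|\ge\binom nr/n$, and no two members differ by the exchange of a single element. Consider the BADF $D$ with
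\[
\varphi_a=\bigwedge_{Y\in\mathcal Y,\ a\in Y}\ \bigvee_{b\in Y}b .
\]
Let $v_Y$ be false on $Y$ and undecided elsewhere. For $Y\in\mathcal Y$ the interpretation $v_Y$ is admissible. For $b\notin Y$ the interpretation $v_{Y\cup\{b\}}$ is not, since $Y\cup\{b\}$ contains no other member of $\mathcal Y$.

Let a SETAF $F$ $\adm$-simulate $D$, and for $Y\in\mathcal Y$ choose $w_Y\in\adm(F)$ with restriction $v_Y$. Suppose that $w_Y^\tvt=w_{Y'}^\tvt$ with $Y\ne Y'$, and take $b\in Y'\setminus Y$. A subset of $w_Y^\tvt$ attacks $b$, so $w_Y\cup\{(b,\tvf)\}$ is admissible. Its restriction is $v_{Y\cup\{b\}}$, a contradiction. Hence the $w_Y^\tvt$ are $|\mathcal Y|=\Omega(2^n/n^{3/2})$ different sets of auxiliary arguments.
\end{proof}

These two proofs use interpretations that are far from maximal, and they say nothing about preferred semantics. There we need BADFs with prescribed preferred interpretations. Proposition~\ref{prop:puhrer} does not provide them, so we give a sufficient condition.

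\begin{definition}
A \emph{rectangle} in a set $V$ of interpretations consists of $y,y',x,x'\in V$ with $y\ne y'$, $x\ne x'$ and $(y^\tvt\cup y'^\tvt)\cap(x^\tvf\cup x'^\tvf)=\emptyset$. The pairs $\{y,y'\}$ and $\{x,x'\}$ may overlap.
\end{definition}

Two distinct compatible interpretations form a rectangle with themselves, so a set without rectangles is pairwise conflicting.

\begin{lemma}\label{lem:bipolar}
Let $V\ne\emptyset$ be a set of interpretations over $A$ without rectangles. Suppose that all $x^\tvt$, $x\in V$, have the same positive size, and likewise all $x^\tvf$. Then there is a BADF over $A$ and one new argument $z$ whose admissible interpretations are exactly $\emptyset$ and the members of $V$, with $z$ undecided.
\end{lemma}
\begin{proof}
Put $\varphi_z=\neg z$ and, for $a\in A$, $\varphi_a=(a\wedge\psi_a)\vee(z\wedge(a\vee\theta_a))$, where
\[
\psi_a=\bigvee_{x\in V,\ a\in x^\tvt}\ \bigwedge_{b\in x^\tvf}\neg b,
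\qquad
\theta_a=\bigwedge_{y\in V,\ a\in y^\tvf}\ \bigvee_{b\in y^\tvt}\neg b .
\]
The formula $\psi_a$ is the usual one for realising antichains (cf.~\cite{Strass15}). In $\varphi_a$, the arguments $a$ and $z$ occur only positively and all others only negatively. So the ADF is bipolar.

No admissible interpretation decides $z$. Let $w$ leave $z$ undecided, and put $V_1=\{x\in V\mid x^\tvf\subseteq w^\tvf\}$ and $V_2=\{y\in V\mid y^\tvt\subseteq w^\tvt\}$. The formula $\varphi_a$ reduces to $a\wedge\psi_a$ if $z$ is false, and to $a\vee\theta_a$ if $z$ is true. Hence $w$ is admissible iff
\[
w^\tvt\subseteq\bigcup_{x\in V_1}x^\tvt
\quad\text{and}\quad
w^\tvf\subseteq\bigcup_{y\in V_2}y^\tvf .
\]
This holds for $\emptyset$ and for the members of $V$.

Conversely, let $w\ne\emptyset$ be admissible. If $w^\tvt\ne\emptyset$, then $V_1\ne\emptyset$ and so $w^\tvf\ne\emptyset$. Symmetrically, $w^\tvf\ne\emptyset$ implies $V_2\ne\emptyset$ and $w^\tvt\ne\emptyset$. Thus both $V_1$ and $V_2$ are non-empty. As there is no rectangle, one of them is a singleton, by symmetry $V_1=\{x\}$. Each $y\in V_2$ satisfies $y^\tvt\subseteq w^\tvt\subseteq x^\tvt$, and these inclusions are equalities by the assumption on sizes. Then $y$ is compatible with $x$, so $y=x$. It follows that $w^\tvf\subseteq x^\tvf\subseteq w^\tvf$, and $w=x$.
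\end{proof}

\begin{example}\label{ex:triangle}
Take arguments $a_0,a_1,a_2$ with indices modulo $3$, and let $x_i=\{(a_i,\tvt),(a_{i+1},\tvf)\}$. The set $\{x_0,x_1,x_2\}$ has no rectangle, because any two $2$-subsets of a $3$-set intersect. Lemma~\ref{lem:bipolar} yields the BADF with $\varphi_z=\neg z$ and
\[
\varphi_{a_i}=(a_i\wedge\neg a_{i+1})\vee(z\wedge(a_i\vee\neg a_{i-1})).
\]
Its preferred interpretations are $x_0,x_1,x_2$. We have $x_i^\tvt\cap x_j^\tvf\ne\emptyset$ iff $i=j+1$. So every conflict goes in one direction only, and the directions form a cycle.
\end{example}

Chains of one-directional conflicts, as in Proposition~\ref{prop:mod}, can all be resolved by one shared counter. The next theorem shows that cycles cannot.

\begin{theorem}\label{thm:prf}
$0.194n-1\le\cost\prf\cC\SETAF(n)\le0.585n+O(\log n)$.
\end{theorem}
\begin{proof}
Take $m=\lfloor(n-1)/3\rfloor$ copies of Example~\ref{ex:triangle} that share the argument $z$. The preferred interpretations $x_i$ of this BADF are indexed by $i\in\mathbb F_3^m$, and $x_i^\tvt\cap x_j^\tvf\ne\emptyset$ iff $i_r=j_r+1$ for some $r$. A two-sided subset has at most $2^m$ members. This is the bound on the Sperner capacity of the cyclic triangle~\cite{CFGLS93,Blokhuis93}, whose proof we recall. Within a two-sided subset, the polynomial $g_j(\xi)=\prod_r(\xi_r-j_r-1)$ over $\mathbb F_3$ is non-zero at $j$ and vanishes at all other indices. These polynomials are therefore linearly independent, and they are multilinear in $m$ variables. Thus $\chi\ge(3/2)^m$, and Lemma~\ref{lem:colour}(1) gives the lower bound $m\log\frac32\ge0.194n-1$.

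For the upper bound we use a device known from 3-colouring algorithms (see~\cite{BE05}). A \emph{box} is the set of interpretations obtained by forbidding one of the three values at each argument. A random box contains a given interpretation with probability at least $(2/3)^n$. By a union bound, some $\lceil(3/2)^nn\ln3\rceil$ boxes cover all interpretations.

In a box, let $Z$ be the set of arguments at which $\tvu$ is forbidden. Two members of the box can conflict only on $Z$, where both are two-valued. If they conflict and have equally many true arguments in $Z$, then they conflict in both directions. Hence $\chi(\prf(D))\le(n+1)\lceil(3/2)^nn\ln3\rceil$ for every $D$ with at most $n$ arguments. Now apply Lemma~\ref{lem:colour}(2) and $\log\frac32<0.585$.
\end{proof}

\section{Preferred Semantics with Few Undecided Arguments}

If all preferred interpretations are two-valued, a counter suffices. In general, linearly many auxiliary arguments are needed. We now describe the transition between the two cases.

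An obvious encoding records which arguments are undecided, together with a counter. With at most $k$ undecided arguments it uses about $k\log\frac nk$ auxiliary arguments. It turns out that half of this suffices and is necessary, up to lower-order terms when $k\to\infty$ and $k=o(n)$. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ below are absolute.

\begin{proposition}\label{prop:kupper}
For $1\le k\le n/2$ we have $\cost\prf\ADF\SETAF(n,k)\le\frac k2\log\frac nk+O(k+\log n)$.
\end{proposition}
\begin{proof}[Proof sketch]
Instead of the set of undecided arguments, we record a superset of it from a random list of sets of density $\sqrt{k/n}$. The list needs about $(n/k)^{k/2}$ entries. Once this superset and three counters are fixed, only $2^{O(k)}$ two-sided classes are required.
\end{proof}

\begin{proposition}\label{prop:klower}
For $1\le k\le n/2$ we have
\begin{align*}
\cost\prf\ADF\SETAF(n,k)&\ge\tfrac k2\log\tfrac nk-O(k+\log n),\\
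\cost\prf\BADF\SETAF(n,k)&\ge\tfrac k6\log\tfrac nk-O(k+\log n).
\end{align*}
\end{proposition}
\begin{proof}[Proof sketch]
We choose the preferred interpretations at random among interpretations with $k$ undecided arguments. For BADFs we choose a sparser set, which can be cleared of rectangles. Every two-sided set lies in one of few small sets, called containers, and the random choice meets each container in a small fraction of its members. So $\chi$ is large.
\end{proof}

\begin{theorem}\label{thm:k}
For $1\le k\le n/2$,
\[
\Bigl|\cost\prf\ADF\SETAF(n,k)-\tfrac k2\log\tfrac nk\Bigr|=O(k+\log n),
\]
and $\cost\prf\cC\SETAF(n,k)=\Theta(k\log\frac nk)$ for $\cC\in\{\BADF,\ADF\}$.
\end{theorem}
\begin{proof}
The first claim combines the two propositions. The upper bound in the second follows since $k+\log n=O(k\log\frac nk)$.

For the lower bound put $h=\cost\prf\BADF\SETAF(n,k)$. The models of the BADF with $\varphi_a=a$ for all $a$ are also its preferred interpretations, so $h\ge\log n$ as in Proposition~\ref{prop:mod}. Taking $\min\{k-1,\lfloor(n-1)/3\rfloor\}$ copies in the proof of Theorem~\ref{thm:prf}, and using $h\ge1$, gives $h=\Omega(k)$. Proposition~\ref{prop:klower} now yields $\frac k6\log\frac nk\le h+O(k+\log n)=O(h)$.
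\end{proof}

\section{On the Relation between Bipolar and General ADFs}\label{sec:bipolar}

We turn to dependent links. Strass~\cite{Strass15} showed that the points with an even number of true arguments, over three arguments, are not the models of any BADF. For many arguments, the same set gives a logarithmic lower bound.

A Boolean function is \emph{unate} if it is non-decreasing or non-increasing in each variable. Its \emph{average sensitivity} is the expected number of variables whose flip changes its value at a uniformly random point. Kane \cite[Proposition~3]{Kane14} proved that a disjunction of $m\ge2$ unate functions of $n$ variables has average sensitivity $O(\sqrt{n\log m})$. By negation, the same holds for conjunctions.

\begin{proposition}\label{prop:modbip}
$\cost\model\ADF\BADF(n)\ge\frac12\log n-O(\log\log n)$.
\end{proposition}
\begin{proof}
Let $\varphi_a$ agree with $a$ at the even points and with $\neg a$ at the odd points. The models of this ADF are the even points. Suppose that a BADF $E$ with conditions $\varphi'_b$ and $h\le n$ auxiliary arguments $\model$-simulates it. For a point $s$ over the auxiliary arguments let $T_s=\{p\mid p\cup s\in\model(E)\}$.

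Membership of $p$ in $T_s$ is a conjunction of $2n+h\le3n$ unate conditions. For auxiliary $b$, the condition is that $\varphi'_b$ has value $s(b)$ at $p\cup s$. For $b\in A$ and $c\in\{\tvt,\tvf\}$, it is that $p(b)\ne c$ or that $\varphi'_b$, with $c$ substituted for $b$, has value $c$ at $p\cup s$.

As $T_s$ contains only even points, its indicator has average sensitivity $2n|T_s|/2^n$. Kane's bound gives $|T_s|=O(2^n\sqrt{(\log n)/n})$. The $2^h$ sets $T_s$ cover $2^{n-1}$ points, which proves the claim.
\end{proof}

For 3-valued semantics we need a replacement for two-sidedness. In a BADF, whether $\Gamma$ derives a literal depends only on the literals that speak in its favour. An interpretation can therefore borrow the justification of a literal from another interpretation. The preferred interpretations must leave no room for this.

\begin{definition}
A \emph{polarity} $\pi$ assigns to each literal $\ell$ over $A$ a point $\pi_\ell$ over $A$. A set $T$ of interpretations over $A$ is \emph{$\pi$-rigid} if there are no $x\in T$ and interpretation $w\supsetneq x$ with the following property: for every $\ell\in w\setminus x$ there is $y\in T$ with $\ell\in y$ and $y\cap\pi_\ell\subseteq w$.
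\end{definition}

\begin{lemma}\label{lem:rigid}
Suppose that a BADF $E$ with $h$ auxiliary arguments $\sigma$-simulates $D$, where $\sigma\in\{\adm,\com,\prf\}$. Then, for some polarity $\pi$, the set $\prf(D)$ is a union of at most $3^h$ $\pi$-rigid sets.
\end{lemma}
\begin{proof}
For $\ell=(a,c)$ and $b\in A$, bipolarity lets us choose $\pi_\ell(b)$ such that changing $b$ to $\pi_\ell(b)$ never moves the value of the condition of $a$ in $E$ away from $c$. Let $y,w$ be interpretations over $A$, and $s$ one over the auxiliary arguments. We claim that
\begin{equation}\label{eq:borrow}
\ell\in\Gamma_E(y\cup s)\ \text{ and }\ y\cap\pi_\ell\subseteq w
\quad\text{imply}\quad\ell\in\Gamma_E(w\cup s).
\end{equation}
Let $p\supseteq w\cup s$ be a point, and let $p'$ arise from $p$ by overwriting it with $y$. The condition of $a$ has value $c$ at $p'$. If $p(b)\ne p'(b)$, then $(b,y(b))\notin w$, so $y(b)\ne\pi_\ell(b)$ and $p(b)=\pi_\ell(b)$. Hence the condition has value $c$ at $p$ too.

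For each $s$ let $T_s=\{x\in\prf(D)\mid x\cup s\in\adm(E)\}$. These $3^h$ sets cover $\prf(D)$ by Lemma~\ref{lem:lift}. Suppose that $x$ and $w$ violate the rigidity of $T_s$. Then $x\cup s\subseteq\Gamma_E(w\cup s)$ by monotonicity, and $w\setminus x\subseteq\Gamma_E(w\cup s)$ by~\eqref{eq:borrow}. So $w\cup s$ is admissible, contrary to Lemma~\ref{lem:lift}.
\end{proof}

\begin{theorem}\label{thm:dep}
Let $50\ln(2n)<k\le n/3$ and $\sigma\in\{\adm,\com,\prf\}$. Then
\[
\cost\sigma\ADF\BADF(n,k)\ge\tfrac k{16}\log\tfrac nk-O(k+\log n).
\]
One and the same ADF witnesses this bound for the three semantics.
\end{theorem}
\begin{proof}[Proof sketch]
We use the random ADF from the first part of Proposition~\ref{prop:klower} and construct containers for rigid sets. A small part of a rigid set determines approximately which literals can be borrowed where. A large set that is consistent with this information would contain two compatible interpretations, one of which can borrow all its missing literals from the other. Hence the containers are small. The number of polarities is low enough to treat all of them together.
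\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every SETAF is a BADF, so Propositions~\ref{prop:double} and~\ref{prop:mod} give all upper bounds. The lower bounds for the target $\SETAF$ are Propositions~\ref{prop:mod} and~\ref{prop:comadm} and Theorem~\ref{thm:prf}. For the target $\BADF$, use Proposition~\ref{prop:modbip} and Theorem~\ref{thm:dep} with $k=\lfloor\varepsilon n\rfloor$, where $\varepsilon>0$ is a sufficiently small constant.
\end{proof}

\section{Discussion}

We have measured the two steps from SETAFs to ADFs by the number of auxiliary arguments needed to undo them. Under two-valued models, a counter undoes both. Under admissible, complete and preferred semantics, each step alone requires linearly many auxiliary arguments, whatever acceptance conditions the simulation uses.

The bounds for SETAFs transfer to two neighbouring formalisms. An ADF with only attacking links is simulated by a SETAF with one new unattacked argument, which attacks the arguments with unsatisfiable conditions. With such ADFs as the target, the costs thus change by at most one. Similarly, the partial stable and regular models of a normal logic program are the complete and preferred labellings of a SETAF on its atoms, apart from atoms that are always false~\cite{ACS24}. So a normal program needs $\Omega(n)$ auxiliary atoms in the worst case to express the complete interpretations of a BADF as partial stable models, or the preferred ones as regular models.

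Several questions remain open. We have not determined the leading constant in Theorem~\ref{thm:prf}; by Lemma~\ref{lem:colour}, this amounts to asking how many Bollob\'as systems are needed to partition a weakly cross-intersecting system. We also do not know whether the factor $\frac12$ in Theorem~\ref{thm:k} is attained by BADFs, or whether Theorem~\ref{thm:dep} holds for smaller $k$. Finally, the ADFs in that theorem are random, and explicit examples would be of interest.

\appendix
\section{Full Proofs}

\subsection*{Proof of Proposition~\ref{prop:kupper}}

Let $V$ be a pairwise conflicting set of interpretations over at most $n$ arguments, each with at most $k$ undecided arguments. By Lemma~\ref{lem:colour}(2) it suffices to show that $\chi(V)\le(n/k)^{k/2}2^{O(k)}n^{O(1)}$.

Split $V$ into at most $(n+1)^2$ sets according to $(|x^\tvt|,|x^\tvf|)$, and fix one of them, $V'$. For distinct $x,y\in V'$ draw an arc $x\to y$ if $x^\tvt\cap y^\tvf=\emptyset$. A subset of $V'$ is two-sided iff it spans no arc. Let $\mathrm{dif}(x,y)$ be the set of arguments on which $x$ and $y$ differ.

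Suppose that $x\to y$, and put $J=x^\tvf\cap y^\tvt$. We make two observations.
\begin{enumerate}
\item[(a)] The set $\mathrm{dif}(x,y)$ contains at least $2|J|$ arguments decided by $y$. Indeed, it contains the disjoint sets $J$ and $y^\tvf\setminus x^\tvf$, and $|y^\tvf\setminus x^\tvf|=|x^\tvf\setminus y^\tvf|\ge|J|$.
\item[(b)] Given $y$ and $J$, there are at most $2^k$ possibilities for $x$. Indeed, $x$ is compatible with the interpretation obtained from $y$ by making $J$ false. At most $2^k$ points extend that interpretation, and no point extends two members of $V$.
\end{enumerate}

Let $\rho=\sqrt{k/n}$, and let $Y$ contain each argument independently with probability $\rho$. Fix $y\in V'$ and condition on $y^\tvu\subseteq Y$. By (a) and (b), the expected number of $x$ with $x\to y$ and $\mathrm{dif}(x,y)\subseteq Y$ is at most
\[
2^k\sum_J\rho^{2|J|}\le2^k(1+\rho^2)^n\le(2e)^k .
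\]
Put $L=\lfloor2(2e)^k\rfloor$. Say that $y$ \emph{fits} $Y$ if $y^\tvu\subseteq Y$ and there are at most $L$ such $x$. By Markov's inequality, $y$ fits $Y$ with probability at least $\rho^k/2$. Among $\lceil2n\rho^{-k}\rceil$ independent choices of $Y$, it fits none with probability at most $e^{-n}$. Since $|V'|\le2^n$, there is a list of this length such that every $y\in V'$ fits some entry.

Assign to each $y$ such an entry $Y$, and group the members of $V'$ by this entry and by $|y^\tvt\setminus Y|$. Let $x\to y$ be an arc within a group. Both $x$ and $y$ are two-valued outside $Y$, so $x^\tvt\setminus Y\subseteq y^\tvt\setminus Y$. These sets have equal size, whence $\mathrm{dif}(x,y)\subseteq Y$. All in-degrees within a group are therefore at most $L$. Every non-empty subgraph of the group then has a vertex of total degree at most $2L$, so the group splits into $2L+1$ sets without arcs. Altogether,
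\[
\chi(V)\le(n+1)^3\,\bigl\lceil2n(n/k)^{k/2}\bigr\rceil\,(2L+1).\tag*{\qed}
\]

\subsection*{Proof of Proposition~\ref{prop:klower}}

We first describe the random choice, which is also used for Theorem~\ref{thm:dep}. Let $1\le k\le n/3$ and $d=\lfloor(n+k)/(2k)\rfloor$. Then $d\ge2$, $d\ge n/(3k)$ and $k(2d-1)\le n$. Let $A$ consist of $k$ blocks of $2d-1$ arguments each. A \emph{half} is a subset of $A$ with exactly $d-1$ arguments in each block. Put
\[
N=\binom{2d-1}{d-1}^k,\qquad\beta=d^k,\qquad M=N\beta .
\]
There are $N$ halves, each disjoint from exactly $\beta$ halves, and $\beta\le N<2^n$.

Let $\cH$ be the set of interpretations $x$ for which $x^\tvt$ and $x^\tvf$ are halves. Then $|\cH|=M$, and each member has one undecided argument per block. Exactly $2^kN$ points extend a member of $\cH$. Each of them extends exactly $\beta$ members, since in each block the undecided argument can be any of the $d$ arguments that have the majority value. Consequently, a member of $\cH$ is compatible with at most $2^k\beta$ members.

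\begin{lemma}\label{lem:sample}
Let $R$ contain each member of $\cH$ independently with probability $q>0$. Let $S\subseteq R$ be chosen depending on $R$, such that $\Ex|S|\ge qM/2$. Let $\cK$ be a non-empty family of subsets of $\cH$, each of size at most $\delta M$, where $\delta>0$. Then, for some outcome, $S$ is non-empty and every cover of $S$ by members of $\cK$ uses more than $\tau$ members, where
\[
\frac1\tau=3\delta+\frac{2\log|\cK|}{qM}.
\]
\end{lemma}
\begin{proof}
Let $\mu=\max_{C\in\cK}|R\cap C|$. For $C\in\cK$ we have $\Ex\,2^{|R\cap C|}=(1+q)^{|C|}\le e^{q\delta M}$. Jensen's inequality gives
\[
\Ex\mu\le\log\bigl(|\cK|e^{q\delta M}\bigr)<\log|\cK|+\tfrac32q\delta M=\frac{qM}{2\tau}.
\]
So $\Ex(|S|-\tau\mu)>0$, and some outcome has $|S|>\tau\mu$.
\end{proof}

We use two ways of choosing $S$.

\medskip\noindent\emph{The dense choice.} Let $q=1/(2^{k+1}\beta)$. Let $S$ consist of the members of $R$ that are compatible with no other member of $R$. Each $x\in\cH$ belongs to $S$ with probability at least $q(1-2^k\beta q)=q/2$. The set $S$ is pairwise conflicting.

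\medskip\noindent\emph{The sparse choice.} Let $q=\varepsilon\beta^{-5/3}$ with $\varepsilon=2^{-k}/6$. Obtain $S$ from $R$ by deleting one element of every set $\{y,y',x,x'\}\subseteq R$ that forms a rectangle. Then $S$ has no rectangle.

To count these sets in $\cH$, note that $(y^\tvt,x^\tvf)$ and $(y'^\tvt,x'^\tvf)$ are the true and false arguments of two compatible members of $\cH$. There are at most $2^k\beta M$ choices for these two members. Each of $y,y',x,x'$ is then determined by its other half, for which there are $\beta$ choices. If the set has three elements, we may name them so that $y=x$, and only $y'$ and $x'$ remain to be chosen. If it has two elements, we may assume $y=x$ and $y'=x'$, and nothing remains to be chosen. The expected number of deletions is thus at most
\[
2^k\beta M\,(q^2+\beta^2q^3+\beta^4q^4)
=2^kqM\,(\varepsilon\beta^{-2/3}+\varepsilon^2\beta^{-1/3}+\varepsilon^3)\le qM/2 .
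\]
So $\Ex|S|\ge qM/2$ in this case too.

\medskip
The containers are obtained by the fingerprint method of Kleitman and Winston~\cite{KW82}. For other applications of that method to the Boolean lattice, and a discussion of set-pair systems, see~\cite{BTW16}.

\begin{lemma}\label{lem:cont1}
For every real $K\ge\sqrt\beta$ there is a family $\cK$ of subsets of $\cH$ such that $\log|\cK|\le nN/K$, every member has size at most $2NK$, and every two-sided $T\subseteq\cH$ is contained in a member.
\end{lemma}
\begin{proof}
For a set $\Phi$ of halves, let $Z(\Phi)$ be the set of halves that are disjoint from some member of $\Phi$. Call a half \emph{light} if it is disjoint from at most $K$ halves outside $Z(\Phi)$. Put
\[
C(\Phi)=\{x\in\cH\mid x^\tvt\in\Phi\}\cup\{x\in\cH\mid x^\tvt\text{ is light and }x^\tvf\notin Z(\Phi)\}.
\]
Let $\cK$ consist of all $C(\Phi)$ with $|\Phi|\le N/K$. Then $|\cK|\le(N+1)^{N/K}\le2^{nN/K}$, and $|C(\Phi)|\le N\beta/K+NK\le2NK$.

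Let $T$ be two-sided. Start with $\Phi=\emptyset$. As long as $x^\tvt$ is not light for some $x\in T$, add $x^\tvt$ to $\Phi$. Each step enlarges $Z(\Phi)$ by more than $K$, so the process stops with $|\Phi|\le N/K$. Now let $x\in T$ with $x^\tvt\notin\Phi$. Then $x^\tvt$ is light. If $x^\tvf$ were in $Z(\Phi)$, some $y\in T$ with $y\ne x$ would have $y^\tvt\cap x^\tvf=\emptyset$, which is impossible. Hence $T\subseteq C(\Phi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:klower}]
Both bounds are trivial for $k>n/3$, so let $k\le n/3$. We combine Lemmas~\ref{lem:sample} and~\ref{lem:cont1} with $\delta=2K/\beta$. For either choice of $S$, this gives a non-empty outcome with
\[
\frac1{\chi(S)}<\frac{6K}\beta+\frac{2n}{q\beta K}.
\]

The dense choice with $K=\beta^{1/2}$ yields $\chi(S)>\beta^{1/2}/(6+2^{k+2}n)$. By Proposition~\ref{prop:puhrer}, $S$ is the set of preferred interpretations of an ADF over $A$. Lemma~\ref{lem:colour}(1) and $\log\beta\ge k\log\frac n{3k}$ give the first bound.

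The sparse choice with $K=\beta^{5/6}$ yields $\chi(S)>\beta^{1/6}/(6+12\cdot2^kn)$. By Lemma~\ref{lem:bipolar}, $S$ is the set of preferred interpretations of a BADF with one further argument, which is always undecided. Hence
\[
\cost\prf\BADF\SETAF(n+1,k+1)\ge\tfrac k6\log\tfrac nk-O(k+\log n).
\]
For $k\ge2$ we apply this to $(n-1,k-1)$, which changes the right-hand side by $O(\log n)$. For $k=1$ the second bound is trivial.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:dep}}

We keep $d,A,N,\beta,M$ and $\cH$ from the previous proof.

\begin{lemma}\label{lem:cont2}
Let $k>50\ln(2n)$. There is a family $\cK$ of subsets of $\cH$ with
\[
\log|\cK|\le6n^23^kNd^{-k/10}
\quad\text{and}\quad
|C|\le3n4^kMd^{-k/10}\ \text{ for all }C\in\cK,
\]
such that, for every polarity $\pi$, every $\pi$-rigid $T\subseteq\cH$ is contained in a member of $\cK$.
\end{lemma}
\begin{proof}
Let $W$ be the set of interpretations that extend a member of $\cH$ and have at most $k/10$ undecided arguments. Choosing first the blocks that contain an undecided argument, we get
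\[
|W|=N\sum_{j\le k/10}\binom kj2^{k-j}d^{\,j}\le3^kNd^{k/10}.
\]
Put $K=d^{k/5}$.

\emph{Definition of the containers.} A container is specified by a polarity $\pi$ and, for each literal $\ell$, a set $\Phi_\ell$ of at most $|W|/K$ interpretations. Let $Z_\ell$ be the set of members of $W$ that extend a member of $\Phi_\ell$. Call an interpretation \emph{$\ell$-light} if at most $K$ members of $W\setminus Z_\ell$ extend it. The container $C$ consists of all $x\in\cH$ such that
\begin{enumerate}
\item[(i)] $x\cap\pi_\ell$ is $\ell$-light for every $\ell\in x$, and
\item[(ii)] there is no $w\in W$ with $w\supsetneq x$ and $w\in Z_\ell$ for all $\ell\in w\setminus x$.
\end{enumerate}
There are at most $2^{2n^2}$ polarities. For each of the at most $2n$ literals there are at most $(3^n+1)^{|W|/K}\le2^{2n|W|/K}$ choices of $\Phi_\ell$. Thus $\log|\cK|\le2n^2+4n^23^kNd^{-k/10}$. As $N\ge d^k$, this gives the stated bound.

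\emph{Rigid sets are covered.} Let $T\subseteq\cH$ be $\pi$-rigid. For each $\ell$ start with $\Phi_\ell=\emptyset$. As long as there is $y\in T$ with $\ell\in y$ for which $y\cap\pi_\ell$ is not $\ell$-light, add $y\cap\pi_\ell$ to $\Phi_\ell$. Each step enlarges $Z_\ell$ by more than $K$, so in the end $|\Phi_\ell|\le|W|/K$. Now (i) holds for all $x\in T$. If $w\in Z_\ell$, then some $y\in T$ has $\ell\in y$ and $y\cap\pi_\ell\subseteq w$. So (ii) holds for all $x\in T$ by rigidity.

\emph{Containers are small.} Fix any container $C$. Call $x\in C$ \emph{exceptional} if there are $\ell\in x$ and $w\in W\setminus Z_\ell$ with
\[
x\subseteq w\quad\text{and}\quad|(w\setminus x)\cap\pi_\ell|\ge0.3k .
\]
We count the exceptional members and the other members separately.

Let $x$ be exceptional, with witnesses $\ell$ and $w$. Let $p$ be the point that extends $x$ and disagrees with $\pi_\ell$ on $x^\tvu$. Then $p\cap\pi_\ell=x\cap\pi_\ell$. There are at most $2n$ choices for $\ell$ and $2^kN$ choices for $p$. By (i), the interpretation $p\cap\pi_\ell$ is $\ell$-light, and $w$ extends it. So there are at most $K$ choices for $w$. The arguments on which $w$ and $p$ have opposite values are exactly those of the literals in $(w\setminus x)\cap\pi_\ell$. They are undecided in $x$, so $w$ and $p$ determine the undecided argument of $x$ in at least $0.3k$ blocks. In each other block there are $d$ choices for it, and $p$ determines the rest of $x$. The number of exceptional members is therefore at most
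\begin{equation}\label{eq:exc}
2n\cdot2^kN\cdot d^{0.2k}\cdot d^{0.7k}=2n2^kMd^{-k/10}.
\end{equation}

Next, let $x\in\cH$ and let $p$ be a uniformly random point extending $x$. For each literal $\ell$, the number $|(p\setminus x)\cap\pi_\ell|$ is binomially distributed with parameters $k$ and $\frac12$. By Hoeffding's inequality it is less than $0.4k$ with probability at most $e^{-k/50}<1/(2n)$. We can thus fix a point $p_x\supseteq x$ with
\begin{equation}\label{eq:bal}
|(p_x\setminus x)\cap\pi_\ell|\ge0.4k\quad\text{for all literals }\ell .
\end{equation}

Suppose that $C$ has more than $4^kMd^{-k/10}=2^kN\cdot2^kd^{0.9k}$ non-exceptional members. Then more than $2^kd^{0.9k}$ of them have the same fixed point $p$. Let $x$ be one of these. At most $2^kd^{0.9k}$ members of $\cH$ are extended by $p$ and share more than $k/10$ undecided arguments with $x$. Hence there is a non-exceptional $y\in C$ with $p_y=p$ and $|x^\tvu\cap y^\tvu|\le k/10$.

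Put $w=x\cup y$. Then $w\in W$ and $w\supsetneq x$. The set $w\setminus y$ arises from $p\setminus y$ by deleting at most $k/10$ literals. By~\eqref{eq:bal} applied to $y$, we get $|(w\setminus y)\cap\pi_\ell|\ge0.3k$ for all $\ell$. Every $\ell\in w\setminus x$ belongs to $y$, and $y$ is not exceptional, so $w\in Z_\ell$ for every such $\ell$. This contradicts (ii) for $x$.

So $C$ has at most $4^kMd^{-k/10}$ non-exceptional members. Together with~\eqref{eq:exc}, this proves the bound on $|C|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}]
Apply Lemma~\ref{lem:sample} to the dense choice and the family of Lemma~\ref{lem:cont2}. Here $qM=N/2^{k+1}$, so
\[
\frac1\tau\le\bigl(9n4^k+24n^26^k\bigr)d^{-k/10}\le33n^26^kd^{-k/10}.
\]
We obtain a non-empty, pairwise conflicting set $S\subseteq\cH$ that is not a union of at most $\tau$ $\pi$-rigid sets, for any polarity $\pi$. By Proposition~\ref{prop:puhrer}, $S=\prf(D)$ for an ADF $D$ with at most $n$ arguments. Each member of $S$ has exactly $k$ undecided arguments.

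Suppose that a BADF with $h$ auxiliary arguments $\sigma$-simulates $D$, for any $\sigma\in\{\adm,\com,\prf\}$. Lemma~\ref{lem:rigid} gives
\[
3^h>\tau\ge\frac{d^{k/10}}{33n^26^k}.
\]
Since $10\log3<16$ and $d\ge n/(3k)$, it follows that $h\ge\frac k{16}\log\frac nk-O(k+\log n)$.
\end{proof}

\end{document}
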